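\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
\Large\bf An Elementary Proof of the Exact Sensitivity Bound for Matched Studies with Continuous Exposures and Binary Outcomes
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A sensitivity analysis of a matched study reports the largest $p$-value that an unmeasured confounder of a given strength could produce. For continuous exposures and binary outcomes, Zhang, Small and Heng showed that this maximum is attained when the confounder equals the outcome, for every conditionally isotonic test statistic. They proved an inequality on a distributive lattice and then applied Holley's theorem. We give a short proof of both results that quotes no other theorem. First, we compare two assignments that differ by an exchange of consecutive doses. Second, we hand out the doses from highest to lowest, and use one identity for conditional odds to show that the same confounder is least favorable at every step. This gives an explicit coupling, and hence the worst-case $p$-value, without lattice theory. Third, we recover the lattice inequality from the exchange in a few lines. Tied doses are also covered.
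\end{abstract}

\section{Introduction}

\subsection{Motivating example}\label{sec:example}

Call a unit a \emph{case} if its outcome is 1 and a \emph{control} otherwise. In a pair with one case and one control, an unmeasured confounder does the most harm by making the case as likely as possible to receive the higher dose. Now take a matched set with two cases, two controls, and doses $3,2,1,0$. The cases may receive $(3,0)$ or $(2,1)$, and reasonable test statistics disagree about which is more extreme. It is no longer evident that one confounder is the worst for all of them.

A monotone likelihood ratio does not settle the matter. Start from the uniform distribution on $(3,0)$ and $(2,1)$, and reweight it by the decreasing function $\ind\{\text{smaller dose}=0\}$. The probability that the larger dose is 3 then \emph{rises} from $1/2$ to $1$. Some further property of the assignment distribution has to be used. We will see that the calculation for a pair is enough, provided it is applied to consecutive doses in the right order.

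\subsection{Previous literature and our contributions}

The sensitivity model of \citet{R87} was extended to doses by \citet{R89b}; see also \citet{GKR98} for matched pairs. \citet{ZSH24} found the exact worst-case $p$-value for binary outcomes and matched sets of any size. Their Theorem~1 verifies the hypothesis of the inequality of \citet{H74}, a tool used earlier in the study of hidden bias by \citet{R89a}. Their Corollary~1 applies that inequality to identify the worst case. Later, \citet{ZH24} gave asymptotic bounds for general outcomes, and \citet{CK25} obtained the same worst-case confounder for sign-score statistics in contingency tables. For the whole class of conditionally isotonic statistics, the only proof we know of is the original one.

We reprove Theorem~1 and Corollary~1 of \citet{ZSH24} at full strength. Table~\ref{tab:compare} compares the two arguments. The main saving is that Holley's theorem is neither cited nor reproved. Its usual proofs go through the limit of a pair of coupled Markov chains or through the four functions theorem. Here a single pass through the doses takes its place.

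\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet{ZSH24} & This work\\
\midrule
Theorem 1 & Four double sums over permutations, & An exchange of two doses\\
 & and an induction for the controls' doses & \\[3pt]
Corollary 1 & Theorem 1, distributivity of the lattice, & The same exchange, one identity,\\
 & and Holley's theorem & and a sequential coupling\\[3pt]
Results quoted & Holley's theorem & None\\
\bottomrule
\end{tabular}
\end{table}

Several of our ingredients are familiar. Coupling two sequences term by term with shared uniform variables is standard \citep{V65,KKO77}. The worst-case distribution is a conditional Bernoulli distribution; see \citet{CL97} for its sequential sampling and \citet{BBKM11} for coordinatewise comparisons of such distributions. Adjacent exchanges, and the ordering of binary words by partial sums, are common in work on biased card shuffling \citep{BBHM05}. The closest result there is Lemma~4.6 of \citet{GLV25}, which compares a biased shuffle with an exclusion process by coupling Markov chains. The use of $\max(a,b)+\min(a,b)=a+b$ in the proof of Theorem~\ref{thm:main} is taken from \citet{ZSH24}. The step that we have not seen elsewhere is the backward induction of Lemma~\ref{lem:next}.

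\section{Review and Preliminary Results}

\subsection{Notation for matched sets and dose assignments}

The study has $N$ units in $I$ matched sets. Set $i$ has $n_i$ units, and its $j$th unit has dose $Z_{ij}\in\mathbb{R}$ and outcome $R_{ij}\in\{0,1\}$. We work throughout under Fisher's sharp null hypothesis $H_0$ that the dose affects no unit's outcome, so the vector $R$ is fixed. We condition on the potential outcomes, on the confounders, and on the doses present in each set, which we list as
\[
d_{i1}\ge d_{i2}\ge\dots\ge d_{in_i}.
\]
An \emph{assignment} in set $i$ is a permutation $\sigma_i$ of $\{1,\dots,n_i\}$, under which unit $\sigma_i(k)$ receives $d_{ik}$. Equal doses keep separate labels. Write $Z(\sigma)$ for the dose vector produced by $\sigma=(\sigma_1,\dots,\sigma_I)$.

\subsection{The Rosenbaum model and the worst-case $p$-value}

Fix $\gamma\ge0$, and let $u\in[0,1]^N$ collect the values of the unmeasured confounder. In the model of \citet{R89b}, as used by \citet{ZSH24}, the matched sets are independent and
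\begin{equation}\label{eq:model}
\pr_u(\sigma)=\prod_{i=1}^I\frac{1}{h_i(u)}\exp\Big(\gamma\sum_{k=1}^{n_i}d_{ik}\,u_{i\sigma_i(k)}\Big),
\end{equation}
where $h_i(u)$ is the sum of the $i$th exponential over all $n_i!$ permutations. If a statistic $T(Z,R)$ has observed value $t$, its worst-case $p$-value is the maximum of $\pr_u(T\ge t)$ over $u\in[0,1]^N$.

\section{Sensitivity Analysis Under the Sharp Null}

\subsection{Finite-population-exact sensitivity analysis via a sequential coupling}

Let $S_i$ be the vector of doses received by the cases in set $i$, sorted from largest to smallest. It determines the doses left for the controls. Put $S=(S_1,\dots,S_I)$, and let $\Omega$ be the set of its possible values. For $s,s^*\in\Omega$, write $s\lesssim s^*$ if $s\le s^*$ in every coordinate. Write $s\vee s^*$ and $s\wedge s^*$ for the coordinatewise maximum and minimum. Both lie in $\Omega$, because the coordinatewise minimum and maximum of two strictly increasing lists of dose labels are strictly increasing.

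\begin{definition}[\citealp{ZSH24}]
A statistic is conditionally isotonic if, for fixed $R$, it has the form $T=f(S)$, where $f(s)\le f(s^*)$ whenever $s\lesssim s^*$.
\end{definition}

Let $S_u$ have the distribution of $S$ under $\pr_u$, and put $u^+=R$. The following coupling is our substitute for Holley's theorem.

\begin{proposition}\label{prop:coupling}
For every $u\in[0,1]^N$, the variables $S_u$ and $S_{u^+}$ can be constructed on one probability space so that $S_u\lesssim S_{u^+}$ always holds.
\end{proposition}

The next two statements are those of \citet{ZSH24}, with the numbering of their arXiv version. Proposition~\ref{prop:coupling} and Theorem~\ref{thm:main} are proved in Appendix~A.

\begin{theorem}\label{thm:main}
Under $H_0$, for every $u\in[0,1]^N$ and all $s,s^*\in\Omega$,
\[
\pr(S_{u^+}=s\vee s^*)\,\pr(S_u=s\wedge s^*)\ \ge\ \pr(S_{u^+}=s)\,\pr(S_u=s^*).
\]
\end{theorem}

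\begin{corollary}\label{cor:main}
Under $H_0$, if $T=f(S)$ is conditionally isotonic, then $\pr\{f(S_u)\ge t\}\le\pr\{f(S_{u^+})\ge t\}$ for all $u\in[0,1]^N$ and all $t$. Hence
\[
\max_{u\in[0,1]^N}\pr_u(T\ge t)=\sum_{\sigma}\ind\{T(Z(\sigma),R)\ge t\}\prod_{i=1}^I\frac{1}{h_i(R)}\exp\Big(\gamma\sum_{k=1}^{n_i}d_{ik}R_{i\sigma_i(k)}\Big).
\]
\end{corollary}

\begin{proof}
In the coupling of Proposition~\ref{prop:coupling} we have $f(S_u)\le f(S_{u^+})$, which gives the inequality. Since $u^+\in[0,1]^N$, the maximum equals $\pr_{u^+}(T\ge t)$, which is the displayed sum.
\end{proof}

\citet{ZSH24} take the doses within each set to be distinct. Our proofs of Proposition~\ref{prop:coupling} and Corollary~\ref{cor:main} do not use this assumption. Appendix~B removes it from Theorem~\ref{thm:main} as well.

\subsection{Further comparisons via the same coupling}

\begin{remark}
Model \eqref{eq:model} depends on $\gamma$ and $u$ only through $\gamma u$. For $0\le\gamma'<\gamma$, the pair $(\gamma',u^+)$ therefore gives the same distribution as $(\gamma,(\gamma'/\gamma)u^+)$. By Proposition~\ref{prop:coupling}, the worst-case expectation of a conditionally isotonic statistic is nondecreasing in $\gamma$. \citet{ZSH24} obtain this from a second application of Holley's theorem when deriving their design sensitivity formula.
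\end{remark}

\begin{remark}
The proof of Proposition~\ref{prop:coupling} uses only three properties of $\pr_u$. The sets are independent; every assignment has positive probability; and if a control holding $d_{ik}$ trades with a case holding $d_{i,k+1}$, the probability is multiplied by at most $\exp\{\gamma(d_{ik}-d_{i,k+1})\}$. The bound in Corollary~\ref{cor:main} thus holds for every assignment distribution with these properties, whether or not it has the form \eqref{eq:model}.
\end{remark}

\section{Illustration: A Matched Set with Two Cases and Two Controls}

Return to the set in Section~\ref{sec:example} and take $e^\gamma=2$. Record an assignment as a binary word, reading the doses from highest to lowest and writing 1 when the recipient is a case. Let $u$ equal 1 for one of the cases and 0 for the other three units. The words $1100$, $1010$, $1001$, $0110$, $0101$, $0011$ have probabilities proportional to $12,10,9,6,5,3$ under $u$, and to $16,8,4,4,2,1$ under $u^+$.

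\begin{table}[htbp]
\centering
\caption{Probability that the next dose goes to a case, for each history that does not force it.}\label{tab:example}
\begin{tabular}{lccccc}
\toprule
Letters so far & none & 0 & 1 & 01 & 10\\
\midrule
Under $u$ & $31/45$ & $11/14$ & $12/31$ & $6/11$ & $10/19$\\
Under $u^+$ & $4/5$ & $6/7$ & $4/7$ & $2/3$ & $2/3$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:example} shows the two facts behind the coupling. The second row is at least the first in every column. The second row also does not distinguish $01$ from $10$, because under $u^+$ only the numbers of cases and controls already served matter. If both words are generated from the same random numbers, the count of cases under $u$ may catch up with the count under $u^+$, but it can never pass it.

\section{Discussion}

The exact worst-case $p$-value for matched sets of any size follows from the bound for one case and one control holding consecutive doses. The normal approximation, design sensitivity formula and attributable effect analysis of \citet{ZSH24} build on this finite-sample result, and we have not revisited them. Binary outcomes enter our argument through the fact that a single $u$ maximizes $u_a-u_b$ for every case $a$ and every control $b$. With three outcome levels, no $u$ maximizes all the corresponding differences at once, so the argument does not extend directly.

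\section*{Appendix A: Technical Proofs}

The matched sets are independent and $\lesssim$, $\vee$, $\wedge$ act set by set. Couplings for the separate sets can therefore be run independently, and the inequalities of Theorem~\ref{thm:main} for the separate sets can be multiplied. So we consider one set, with $n$ units, $m$ cases and doses $d_1\ge\dots\ge d_n$.

The \emph{word} of an assignment $\sigma$ is $x=x_1\cdots x_n$, where $x_k=R_{\sigma(k)}$. If its ones are in positions $k_1<\dots<k_m$, then $S=(d_{k_1},\dots,d_{k_m})$. A \emph{prefix} is an initial segment, of any length from $0$ to $n$, of such a word. Let $p(v)$ and $q(v)$ be the probabilities that the word begins with $v$, under $u$ and $u^+$ respectively. Both are positive exactly when $v$ is a prefix. For a prefix $v$ and a letter $b$, put $p(b\mid v)=p(vb)/p(v)$, and likewise for $q$. Every full word comes from $m!(n-m)!$ assignments, so by \eqref{eq:model},
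\begin{equation}\label{eq:q}
q(x)\propto\exp\Big(\gamma\sum_{k=1}^n d_kx_k\Big).
\end{equation}

\subsection*{A.1\quad Proof of Proposition 1}

\begin{lemma}\label{lem:swap}
If $v10w$ is a prefix, where $v$ and $w$ may be empty, then
\[
\frac{p(v10w)}{p(v01w)}\le\frac{q(v10w)}{q(v01w)}.
\]
\end{lemma}

\begin{proof}
Let $v$ have length $k-1$. Exchanging the recipients of $d_k$ and $d_{k+1}$ is a bijection from the assignments whose word begins with $v01w$ to those whose word begins with $v10w$. If $a$ is the case and $b$ the control involved, the exchange multiplies the probability by $\exp\{\gamma(d_k-d_{k+1})(u_a-u_b)\}$. This is at most $\exp\{\gamma(d_k-d_{k+1})\}$, with equality when $u=u^+$. Now sum over the assignments.
\end{proof}

\begin{lemma}\label{lem:next}
For every prefix $v$ of length less than $n$, we have $p(1\mid v)\le q(1\mid v)$.
\end{lemma}

\begin{proof}
Use downward induction on the length of $v$. If only zeros or only ones remain after $v$, the two sides are equal; this covers length $n-1$. Otherwise $v10$ and $v01$ are both prefixes. Dividing $p(v10)=p(v)\,p(1\mid v)\,p(0\mid v1)$ by $p(v01)=p(v)\,p(0\mid v)\,p(1\mid v0)$, and doing the same for $q$, gives the two equalities in
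\[
\frac{p(1\mid v)}{1-p(1\mid v)}
=\frac{p(v10)}{p(v01)}\cdot\frac{p(1\mid v0)}{1-p(1\mid v1)}
\ \le\
\frac{q(v10)}{q(v01)}\cdot\frac{q(1\mid v0)}{1-q(1\mid v1)}
=\frac{q(1\mid v)}{1-q(1\mid v)}.
\]
The inequality uses Lemma~\ref{lem:swap} for the first factor, and the induction hypothesis at $v0$ and $v1$ for the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and define recursively
\[
X_k=\ind\{U_k\le p(1\mid X_1\cdots X_{k-1})\},\qquad
Y_k=\ind\{U_k\le q(1\mid Y_1\cdots Y_{k-1})\}.
\]
Then $X$ has distribution $p$ and $Y$ has distribution $q$. We claim that the integer $D_k=\sum_{l\le k}(Y_l-X_l)$, which starts at $D_0=0$, is never negative. If $D_{k-1}\ge1$, then $D_k\ge0$. If $D_{k-1}=0$, the two current prefixes have the same number of ones. They therefore have the same possible completions, and by \eqref{eq:q} the same conditional distribution of the completion under $q$. With Lemma~\ref{lem:next}, this gives
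\[
p(1\mid X_1\cdots X_{k-1})\le q(1\mid X_1\cdots X_{k-1})=q(1\mid Y_1\cdots Y_{k-1}).
\]
Thus $X_k\le Y_k$, and again $D_k\ge0$. It follows that, for each $j$, the $j$th one of $Y$ comes no later than the $j$th one of $X$, and so carries at least as large a dose. This says that $S_u\lesssim S_{u^+}$.
\end{proof}

\subsection*{A.2\quad Proof of Theorem 1}

\begin{proof}[Proof for distinct doses]
Identify each $s\in\Omega$ with its word. By Lemma~\ref{lem:swap}, the ratio $p/q$ does not increase when a one moves left past an adjacent zero. Such moves lead from $s\wedge s^*$ to $s^*$: slide the first one left into place, then the second, and so on. This gives the inequality in
\begin{equation}\label{eq:two}
\frac{p(s\wedge s^*)}{q(s\wedge s^*)}\ge\frac{p(s^*)}{q(s^*)},
\qquad
q(s\vee s^*)\,q(s\wedge s^*)=q(s)\,q(s^*).
\end{equation}
The equality follows from \eqref{eq:q} and $\max(a,b)+\min(a,b)=a+b$. Multiplying the two relations gives $q(s\vee s^*)\,p(s\wedge s^*)\ge q(s)\,p(s^*)$.
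\end{proof}

\section*{Appendix B: Theorem 1 with Tied Doses}

This appendix is needed only to extend Theorem~\ref{thm:main} beyond its original setting. Consider one set whose distinct dose values $e_1>\dots>e_G$ have multiplicities $\nu_1,\dots,\nu_G$. Let $H_g(s)$ count the entries of $s$ that are at least $e_g$, put $H_0(s)=0$, and let $c_g(s)=H_g(s)-H_{g-1}(s)$. Then $s$ is represented by
\[
M(s)=\prod_{g=1}^G\binom{\nu_g}{c_g(s)}
\]
words. These words are equally likely under any $u$, since permuting the recipients of equal doses leaves \eqref{eq:model} unchanged.

Choose words for $s$ and $s^*$. The coordinatewise minimum and maximum of their lists of positions of ones give words for $s\vee s^*$ and $s\wedge s^*$, respectively. The proof of \eqref{eq:two} applies to these four words. It remains to show that
\[
M(s\vee s^*)\,M(s\wedge s^*)\ge M(s)\,M(s^*).
\]
Because the vectors are sorted, $H_g(s\vee s^*)=\max\{H_g(s),H_g(s^*)\}$ and $H_g(s\wedge s^*)=\min\{H_g(s),H_g(s^*)\}$. Hence $c_g(s\vee s^*)$ and $c_g(s\wedge s^*)$ both lie between $c_g(s)$ and $c_g(s^*)$, and their sum is $c_g(s)+c_g(s^*)$. Log-concavity of $c\mapsto\binom{\nu_g}{c}$ now gives the required inequality factor by factor. \qed

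\end{document}
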